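# Wave-Informed Matrix Completion with Exact Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A wavefield recorded by fixed sensors gives a space-by-time matrix in which whole rows are missing, so low-rank completion does not apply. Wave-informed matrix factorization has been observed to fill in such rows, but existing theory does not say when its minimizer is the true field. Here we determine the number of sensors that are needed, up to logarithmic factors. For $r$ random modes in $p$-dimensional eigenspaces and $T\le r$ snapshots, about $rp/T+r$ random sensors give exact recovery under a hard wave constraint, and no method can use fewer. Guarantees based on sparsity ask for $rp$ sensors. As an application, a random-phase field that occupies the entire spectrum of a two-dimensional grid with $n$ points is recovered from about $n/T+\sqrt n$ sensors, without knowledge of its dispersion relation or of the snapshot times. We also prove stability to noise, and we give a guarantee for the soft constraint that covers approximate modes and the separation of materials.

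---

Dense spatial sampling is often the main cost of measuring a wavefield. Taking another snapshot with an installed array is cheap, while adding a sensor is not. One would therefore like to trade sensors for snapshots. If the dynamics are known, this is a linear inverse problem. In material characterization and structural health monitoring, however, the dynamics are part of what one wants to learn.

Tetali, Harley and Haeffele [1, 2] proposed a model suited to this situation. It writes the data as a sum of separable modes and penalizes each spatial factor for violating a Helmholtz equation whose wavenumber is learned. Using structured matrix factorization [3], they showed how to minimize the objective globally. They also reported that the model interpolates a field at locations that are never observed. This leaves two questions: is the completed field the true one, and how many sensors does it take?

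**Paper Contributions and Related Work.** We answer both questions for randomly placed sensors. Theorem 1 gives exact and stable recovery for an arbitrary self-adjoint spatial operator, and Theorem 2 shows that its sensor count is optimal up to logarithms. Theorem 3 applies it to broadband fields with unknown dispersion. Theorem 4 treats the soft constraint and controls the learned factors as well as their product. To our knowledge these are the first recovery guarantees for the model.

Guarantees for jointly sparse recovery [4, 5, 6] require at least as many sensors as there are active spatial frequencies. Here that number is $rp$, and it can equal the number of grid points. Subspace methods such as [7] can work with about $p+r$ sensors, but they need linearly independent time signatures, and hence $T\ge r$. Under a hard constraint the wave-informed regularizer is a sum of nuclear norms. Steffens and Pesavento [8] studied such a norm for direction finding and supported it by simulations. Guarantees for low-rank demixing [9, 10] use an independent random encoder for each summand and fresh randomness for each scalar measurement. In our setting the eigenspaces are fixed, and all snapshots share the same sensors.

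Dynamical sampling establishes space-time trade-offs when the evolution is known [11, 12]. Unknown convolution dynamics can be identified by Prony-type methods from regularly spaced sensors and times [13, 14]. Theorem 3 reaches the optimal trade-off by a convex program when the dynamics are unknown and the times are irregular and unknown.

Our proof uses the golfing scheme of Gross [15], tracks row norms as in Chen [16], and uses random signs as in Candès and Romberg [17]. The new step is described after Theorem 1.

## 1 A Model for Completing Wavefields from Fixed Sensors

**Problem Formulation.** Let $Y\in\mathbb R^{n\times T}$ hold $T$ snapshots of a field on $n\ge3$ sites. Let $L$ be any symmetric negative semidefinite $n\times n$ matrix, such as a discrete Laplacian. Write $\Pi_j$ for the projections onto its distinct eigenspaces and $g$ for the smallest gap between distinct eigenvalues.

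Sensors are placed at sites $\ell_1,\dots,\ell_m$, drawn uniformly, independently of each other and of the field. Set
$$R=\frac nm\sum_{a=1}^m e_{\ell_a}e_{\ell_a}^\top,\qquad \|W\|_S^2=\langle W,RW\rangle .$$
For $\gamma>0$ define
$$A(k)=I+\gamma(L+k^2I)^2,\qquad \|d\|_k^2=d^\top A(k)d .$$
Given possibly noisy data $\tilde Y$ on the sensor rows, the completion program of [1] is
$$\min_{D,X,k}\ \tfrac12\|\tilde Y-DX^\top\|_S^2+\tfrac\lambda2\sum_i\big(\|X_i\|^2+\|D_i\|_{k_i}^2\big),\tag{1}$$
where the number of columns is free. We write $\hat Y=DX^\top$ for a minimizer.

Two limits are included. The case $\gamma=\infty$ imposes $LD_i=-k_i^2D_i$ exactly. The case $\lambda=0$ minimizes the penalty subject to matching the data.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\Lambda=\log(nT)$. The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise.

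**Proposition 1.** *Program (1) is equivalent to minimizing $\frac12\|\tilde Y-W\|_S^2+\lambda\Omega_\gamma(W)$, where*
$$\Omega_\gamma(W)=\min\Big\{\sum_i\|D_i\|_{k_i}\|X_i\|:\ W=DX^\top\Big\}$$
*is a norm. Moreover, $\Omega_\infty(W)=\sum_j\|\Pi_jW\|_*$ and*
$$\Omega_\gamma\le\Omega_\infty\le\Big(1+\frac4{\gamma g^2}\Big)\Omega_\gamma .\tag{2}$$

In particular, for $\gamma=\infty$ the program is a semidefinite program of polynomial size. Proofs of all statements are deferred to the supplement.

**Parameters of a Wavefield.** Let $U_j$ and $V_j$ be the projections onto the column space and the row space of $\Pi_jY$. The field has $r=\sum_j\operatorname{rank}(\Pi_jY)$ modes. Define
$$p=n\max_{j,\ell}(\Pi_j)_{\ell\ell},\qquad \mu=n\max_{j,\ell}(U_j)_{\ell\ell},\qquad \kappa=\Big\|\sum_jV_j\Big\|,\qquad \rho=\operatorname{rank}Y .\tag{3}$$

For a translation-invariant operator, $p$ is the largest multiplicity of an eigenvalue. The coherence $\mu$ measures how peaked the modes are. The overlap $\kappa$, an analogue of the overlap function of [5], measures how many wavenumbers share a time signature. It equals $1$ when different wavenumbers have orthogonal signatures. Since $\sum_jV_j$ has trace $r$ and rank $\rho$, we always have $r\le\kappa\rho$.

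## 2 Model Recovery with Optimal Sensor Guarantees

Our main result allows arbitrary mode shapes, amplitudes and time signatures. It assumes only that the polarity at each wavenumber is random. Polarities do not affect the parameters in (3).

**Theorem 1.** *Fix $Y^\circ\ne0$ and let $Y=\sum_js_j\Pi_jY^\circ$, where the $s_j$ are independent uniform signs. Suppose that*
$$m\ge C\,\kappa\,(p+\mu\rho)\,\Lambda^3 .\tag{4}$$
*Then, with probability at least $1-(nT)^{-2}$, every $W\in\mathbb R^{n\times T}$ satisfies*
$$\|W-Y\|_F\le6\big(\Omega_\infty(W)-\Omega_\infty(Y)\big)+C\sqrt{r\Lambda}\,\|W-Y\|_S .\tag{5}$$
*On this event the following hold.*

*(a) If $\tilde Y=Y$, $\gamma=\infty$ and $\lambda=0$, then every minimizer of (1) has $\hat Y=Y$. The learned terms $D_iX_i^\top$ with the $j$th wavenumber sum to $\Pi_jY$.*

*(b) If $\|\tilde Y-Y\|_S\le\eta$, $\gamma\ge4/g^2$ and $\lambda>0$, then every minimizer satisfies*
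$$\|\hat Y-Y\|_F\le C\Big(\frac{\eta^2}\lambda+\lambda r\Lambda+\frac{\Omega_\infty(Y)}{\gamma g^2}\Big).$$

*If $\kappa=1$, the same conclusions hold for each fixed choice of signs.*

No sparsity is assumed. For example, take $\sqrt n$ eigenspaces with $p=\sqrt n$, one incoherent mode in each, and orthogonal time signatures. Every spatial frequency may be active, yet $\sqrt n$ sensors suffice up to logarithms. The cost $p$ of locating a mode inside its eigenspace is paid once for all the modes together.

The difficulty in the proof is that $mT$ measurements come from only $m$ random choices. Golfing needs the rows of its iterates to stay small. The tangent space here couples different rows, so a bound on the row lengths of one iterate need not pass to the next. We instead bound the moments of every one-dimensional marginal of every row, jointly over the signs and the sensors already used. This quantity contracts at each step (Lemma 2).

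The next result shows that (4) is optimal up to logarithms for every number of modes and snapshots.

**Theorem 2.** *Let $E_1,\dots,E_r$ be distinct eigenspaces of $L$, each of dimension $p_0$. Let $Y=\sum_{j\le r}d_jx_j^\top$, with independent standard Gaussian vectors $d_j\in E_j$ and $x_j\in\mathbb R^T$. Put*
$$\rho=\min(r,T),\qquad m_*=\frac{r(p_0+\rho-1)}{\rho}.$$

*(a) If $m\ge C(p/p_0)\,m_*\Lambda^5$, then (1) with $\gamma=\infty$ and $\lambda=0$ recovers $Y$ from noiseless data with probability at least $1-2(nT)^{-2}$.*

*(b) If $m<m_*$, then almost surely, for every placement of $m$ sensors, infinitely many matrices $\sum_jd_j'x_j'^\top$ with $d_j'\in E_j$ produce the same data as $Y$.*

The factor $p/p_0$ is $1$ when $L$ is translation invariant and $p_0$ is its largest multiplicity. The threshold is then of order $rp/T+r$ for $T\le r$, and of order $p+r$ for $T\ge r$.

## 3 Results & Discussions

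Physical fields are rarely exact sums of a few eigenvectors. We now treat two such settings.

**A Broadband Field with Unknown Dispersion.** Take the grid $\{1,\dots,N\}^d$ with $d\ge2$ and $n=N^d$. For $\xi$ in the same index set, let
$$\psi_\xi(\ell)=\prod_{a=1}^d\sqrt{\tfrac2{N+1}}\,\sin\frac{\pi\xi_a\ell_a}{N+1}$$
be the orthonormal standing waves of the box. Consider the field
$$Y_{\ell i}=\sum_\xi a_\xi\cos\big(\omega(|\xi|)\,t_i+\theta_\xi\big)\,\psi_\xi(\ell).\tag{6}$$

The amplitudes $a_\xi$ are arbitrary. The phases $\theta_\xi$ are uniform on $[0,2\pi)$, the times $t_i$ are uniform on $[0,1]$, and all are independent. The dispersion relation $\omega:[0,\infty)\to[0,\infty)$ is any function whose difference quotients lie in $[1/c,c]$. Thus the observation window is comparable to the time a wave takes to cross the box.

We run (1) with the spectral Laplacian whose wavenumbers are rounded to the resolution of the box:
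$$L\psi_\xi=-\lfloor|\xi|\rfloor^2\psi_\xi .$$
The program is not given $\omega$, the times, or even the order of the snapshots.

**Theorem 3.** *Let $0<\varepsilon<1$, and suppose that*
$$m\ge C\Big(\frac nT+n^{1-1/d}\Big)\log^{10}\frac{nT}\varepsilon ,$$
*where $C$ depends only on $c$ and $d$. Then, with probability at least $1-2(nT)^{-2}$, every minimizer of (1) with noiseless data, $\gamma=\infty$ and $\lambda=0$ satisfies*
$$\|\hat Y-Y\|_F\le\varepsilon\sqrt T\,\|a\| .$$

This is a relative error bound, because $\mathbb E\|Y\|_F^2=T\|a\|^2/2$. For every $T\le n^{1/d}$, the total number of readings $mT$ need only be $n$ times logarithmic factors.

That count cannot be improved, even if $\omega$ and the times are known. Take amplitudes for which $(a_\xi\cos\theta_\xi,a_\xi\sin\theta_\xi)_\xi$ is a standard Gaussian vector. Each snapshot is then its image under a matrix with $n$ orthonormal rows. Conditioning on $mT$ linear measurements lowers the total variance of a snapshot from $n$ by at most $mT$. So if $mT\le n/2$, at least half of the expected energy is unrecoverable. In this range, not knowing the dynamics costs only logarithmic factors.

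**Approximate Modes and Multi-Segment Media.** A wave confined to one segment of a medium is only an approximate eigenvector of $L$. This is the case for which a finite $\gamma$ is intended. Let
$$Y=\sum_{l=1}^r\sigma_l\phi_lv_l^\top+E,\qquad \sigma_l>0,\qquad\tau=\sum_l\sigma_l .$$
Here $\Phi=[\phi_l]$ has orthonormal columns, $\Psi=[v_l]$ has unit columns, and $E$ is an arbitrary remainder. Let $K\succeq0$ be a diagonal matrix of nominal squared wavenumbers. Define
$$\delta=\|L\Phi+\Phi K\|,\qquad\kappa=\|\Psi\|^2,\qquad\mu_0=\frac nr\max_\ell\|\Phi^\top e_\ell\|^2,$$
$$p_\gamma=n\max_{k,\ell}\big(A(k)^{-1}\big)_{\ell\ell},\qquad\beta=\sup_k\Big\|\sum_l\frac{v_lv_l^\top}{1+\frac\gamma2(k^2-K_{ll})^2}\Big\| .$$

The quantity $p_\gamma$ is the effective dimension of one passband of the regularizer. The quantity $\beta\ge1$ is close to $1$ when correlated time signatures occur only at well-separated wavenumbers.

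**Theorem 4.** *Let $0<\gamma<\infty$, and suppose that*
$$\varepsilon^2:=\frac{\kappa(p_\gamma+\mu_0r)\Lambda}m+\gamma\delta^2+(\beta-1)+\frac{\Omega_\gamma(E)}\tau$$
*is at most a sufficiently small absolute constant. Then, with probability at least $1-(nT)^{-2}$, every minimizer $(D,X,k)$ of (1) with $\tilde Y=Y$ and $\lambda=0$ satisfies*
$$\|\hat Y-Y\|_*\le C\varepsilon\tau .$$
*Moreover, for every $b>0$,*
$$\sum_i\|X_i\|\operatorname{dist}\Big(D_i,\ \operatorname{span}\{\phi_l:|K_{ll}-k_i^2|<b\}\Big)\le C\Big(\varepsilon+\frac1{b\sqrt\gamma}\Big)\tau .\tag{7}$$

This theorem needs no random signs, spectral gap or rounding of $L$.

To see what (7) gives, suppose $J$ materials are driven by the same orthonormal time signals, with one mode per signal supported in each material. Suppose also that the squared wavenumbers of different materials are at least $2b$ apart. Then
$$\kappa=J,\qquad\beta\le1+\frac{2(J-1)}{\gamma b^2},$$
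and each span in (7) is supported in a single material. For fixed $J$, enough sensors and a small remainder, the learned columns therefore separate the materials on weighted average whenever
$$\delta\ll\gamma^{-1/2}\ll b .$$
This window is consistent with the experiments in [1], where segmentation is poor at $\gamma=0$ and degrades again at large $\gamma$.

**Conclusions.** Wave-informed factorization recovers wavefields from a nearly optimal number of fixed sensors, including fields with no spatial sparsity and unknown dynamics. Our results concern random sensor positions, so they do not cover the equally spaced array used in [1]. Exactness is proved for the hard constraint, and the logarithmic factors have not been optimized. We leave open whether the random signs in Theorem 1 can be removed when $\kappa>1$.

## 4 Supplementary Material

### 4.1 Concentration Details

An event holds *with high probability* (w.h.p.) if it fails with probability at most $(nT)^{-A}$, where $A$ can be made any absolute constant by enlarging $C$. Each proof intersects polynomially many such events. We use two standard inequalities [18].

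*Matrix Chernoff.* Let $S$ be a sum of independent positive semidefinite $n_1\times n_1$ matrices, each of norm at most $a$. With probability at least $1-2n_1e^{-u}$,
$$\tfrac12\lambda_{\min}(\mathbb ES)\,I\preceq S\preceq\tfrac32\|\mathbb ES\|\,I\qquad\text{if }\lambda_{\min}(\mathbb ES)\ge Cau .$$
Without that condition, $\|S\|\le C(\|\mathbb ES\|+au)$ with the same probability.

*Matrix Bernstein.* Let $\xi_i$ be independent $n_1\times n_2$ matrices, each of norm at most $a$. Suppose $\|\sum\mathbb E\xi_i\xi_i^\top\|$ and $\|\sum\mathbb E\xi_i^\top\xi_i\|$ are at most $\sigma^2$. With probability at least $1-(n_1+n_2)e^{-u}$,
$$\Big\|\sum(\xi_i-\mathbb E\xi_i)\Big\|\le C(\sigma\sqrt u+au).$$
For scalars, integrating this tail gives
$$\Big\|\sum(\xi_i-\mathbb E\xi_i)\Big\|_{L^q}\le C(\sigma\sqrt q+aq),\qquad q\ge2 .\tag{8}$$

For a matrix $W$ with rows $w_\ell^\top$, put $\nu(W)=\sqrt n\max_\ell\|w_\ell\|$.

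**Lemma 1.** *Let $R'$ be defined like $R$ from $m'$ sensors. Let $H$ be an $n\times n$ matrix with $\|H\|\le1$ and $n\max_\ell\|He_\ell\|^2\le h$, and suppose $m'\ge h\Lambda$. For each fixed $W$ with $n$ rows and at most $n+T$ columns, w.h.p.*
$$\|H(R'-I)W\|\le C\sqrt{\Lambda/m'}\,\big(\sqrt h\,\|W\|+\nu(W)\big).$$

*Proof.* The matrix $HR'W$ is a sum of $m'$ independent copies of $\xi=(n/m')He_\ell w_\ell^\top$, and its mean is $HW$. We have $\|\xi\|\le\sqrt h\,\nu(W)/m'$ and
$$m'\,\mathbb E\xi\xi^\top=\frac n{m'}\sum_\ell\|w_\ell\|^2He_\ell e_\ell^\top H^\top\preceq\frac{\nu(W)^2}{m'}I,$$
$$m'\,\mathbb E\xi^\top\xi=\frac n{m'}\sum_\ell\|He_\ell\|^2w_\ell w_\ell^\top\preceq\frac{h\|W\|^2}{m'}I .$$
Apply Bernstein's inequality with $u=C\Lambda$. The condition $m'\ge h\Lambda$ absorbs its second term. ∎

### 4.2 Proofs

**Proof of Proposition 1.** Rescaling each pair $(D_i,X_i)$ to equalize the two norms turns the penalty into $\lambda\sum_i\|D_i\|_{k_i}\|X_i\|$. It suffices to use $k_i^2\le\|L\|$. Hence $\Omega_\gamma$ is the gauge of the convex hull of a compact symmetric spanning set, so it is a norm and its minimum is attained.

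For $\gamma=\infty$ each column lies in one eigenspace. The minimization then splits over eigenspaces and gives the sum of nuclear norms. Such factorizations have the same cost for every $\gamma$, so $\Omega_\gamma\le\Omega_\infty$.

Finally, fix $k$ and order the distinct eigenvalues by their distance from $-k^2$, starting from index $0$. The $i$th is at distance at least $ig/2$. By Cauchy–Schwarz,
$$\sum_j\|\Pi_jd\|\le\Big(1+\sum_{i\ge1}\frac4{\gamma g^2i^2}\Big)^{1/2}\|d\|_k\le\Big(1+\frac4{\gamma g^2}\Big)\|d\|_k .$$
Apply this to each column of an optimal factorization to obtain (2). ∎

Theorem 1 requires some notation and one further lemma. Put $\alpha=\kappa(p+\mu\rho)$ and $U=\sum_jU_j$. At most $r$ of the $U_j$ are nonzero, so $nU_{\ell\ell}\le\mu r\le\mu\kappa\rho$. Define complementary orthogonal projections on $\mathbb R^{n\times T}$ by
$$\mathcal PW=UW+\sum_j(\Pi_j-U_j)WV_j,\qquad\mathcal P^\perp W=\sum_j(\Pi_j-U_j)W(I-V_j).$$
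They do not depend on the signs. Row $\ell$ of $\mathcal PW$ is $\sum_{\ell'}M_{\ell\ell'}w_{\ell'}$, where
$$M_{\ell\ell'}=U_{\ell\ell'}I+\sum_j(\Pi_j-U_j)_{\ell\ell'}V_j .$$
These $T\times T$ blocks are symmetric, and $M_{\ell\ell'}=M_{\ell'\ell}$. By (3), $M_{\ell\ell}\preceq(\alpha/n)I$. Since they are the blocks of an orthogonal projection,
$$\sum_{\ell'}M_{\ell\ell'}^2=M_{\ell\ell}\preceq\frac\alpha nI,\qquad\|M_{\ell\ell'}\|\le\frac\alpha n .\tag{9}$$

Let $G_j$ be the partial isometry in the polar decomposition of $\Pi_jY^\circ$, and put $G=\sum_js_jG_j$. Then $\mathcal PG=G$ and $G^\top G=\sum_jV_j$. Hence $\|G\|^2=\kappa$ and $\|G\|_F^2=r$.

Let $B=\lceil\log_2(8\sqrt r)\rceil$, which is at most $C\Lambda$ because $r\le n$. Form $B$ disjoint batches of $m'=\lfloor m/B\rfloor$ sensors, with sampling matrices $R_1,\dots,R_B$. By (4) we have $m'\ge C_0\alpha\Lambda^2$, with $C_0$ as large as we wish. Define
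$$W_0=G,\qquad W_b=\mathcal P(I-R_b)W_{b-1},\qquad Z=\sum_{b=1}^BR_bW_{b-1}.$$

**Lemma 2.** *W.h.p., $\nu(W_b)\le C2^{-b}\sqrt{\mu\kappa\rho\Lambda}$ for all $0\le b\le B$.*

*Proof.* Take $q=C\Lambda$, so that $n^{1/q}\le e$. Define the deterministic numbers
$$N_b=\sqrt n\,\max_\ell\sup_{\|v\|=1}\big\|e_\ell^\top W_bv\big\|_{L^q},$$
where the $L^q$ norm is taken over both the signs and the sensors.

We have $|e_\ell^\top G_jv|\le\sqrt{\mu/n}\,\|V_jv\|$ and $\sum_j\|V_jv\|^2\le\kappa$. Khintchine's inequality therefore gives $N_0\le\sqrt{q\mu\kappa}$.

Now fix $\ell$ and a unit vector $v$, and let $w_{\ell'}$ be the rows of $W_{b-1}$. Put $f_{\ell'}=\langle w_{\ell'},M_{\ell\ell'}v\rangle$, so that
$$e_\ell^\top W_bv=\sum_{\ell'}(I-R_b)_{\ell'\ell'}\,f_{\ell'} .$$
The vectors $M_{\ell\ell'}v$ are deterministic. Hence
$$\|f_{\ell'}\|_{L^q}\le\frac{N_{b-1}}{\sqrt n}\,\|M_{\ell\ell'}v\| .$$
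Conditionally on $W_{b-1}$, inequality (8) applies to the $b$th batch with
$$\sigma^2=\frac n{m'}\sum_{\ell'}f_{\ell'}^2,\qquad a=\frac n{m'}\max_{\ell'}|f_{\ell'}| .$$
By (9) and the triangle inequality in $L^{q/2}$,
$$\|\sigma\|_{L^q}^2\le\frac{N_{b-1}^2}{m'}\sum_{\ell'}\|M_{\ell\ell'}v\|^2\le\frac\alpha{m'}\cdot\frac{N_{b-1}^2}n .$$
Bounding the maximum by the $\ell_q$ sum and using (9) again,
$$\|a\|_{L^q}\le n^{1/q}\,\frac\alpha{m'}\cdot\frac{N_{b-1}}{\sqrt n}.$$
Taking the $L^q$ norm of the conditional bound now gives
$$N_b\le C\Big(\sqrt{\frac{q\alpha}{m'}}+\frac{q\alpha}{m'}\Big)N_{b-1}\le\tfrac12N_{b-1}.$$

Each $M_{\ell\ell'}$ preserves the row space of $Y^\circ$, so all rows of $W_b$ lie in this fixed $\rho$-dimensional space. Expanding in an orthonormal basis of it shows that the length of each row has $L^q$ norm at most $\sqrt{\rho/n}\,N_b$. By Markov's inequality, $\nu(W_b)\le e\sqrt\rho\,N_b$ except with probability $ne^{-q}$. ∎

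**Proof of Theorem 1.**

*Step 1: sampling is nearly isometric.* On the range of $\mathcal P$, the operator $\mathcal PR_b\mathcal P$ is a sum of independent positive semidefinite operators, and its mean is the identity. By (9), each summand has norm at most $\alpha/m'$. The same argument applies to $R$, and to $\Pi_jR\Pi_j$ with the bound $p/m$. By Chernoff's inequality, w.h.p. for all $b$ and $j$,
$$\|\mathcal PR_b\mathcal P-\mathcal P\|\le\tfrac12,\qquad\|\mathcal PR\mathcal P-\mathcal P\|\le\tfrac12,\qquad\|\Pi_jR\Pi_j\|\le\tfrac32 .\tag{10}$$
Thus $\|W_b\|_F\le2^{-b}\sqrt r$, and in particular $\|W_B\|_F\le1/8$.

*Step 2: the dual certificate.* The dual norm of $\Omega_\infty$ is $\Omega^\circ(F)=\max_j\|\Pi_jF\|$. The eigenspaces are orthogonal and $\sum_j\|V_jv\|^2\le\kappa\|v\|^2$, so
$$\|\mathcal PF\|\le\|UF\|+\sqrt\kappa\,\Omega^\circ(F),\qquad\Omega^\circ(\mathcal P^\perp F)\le\Omega^\circ(F).\tag{11}$$

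Let $F_b=(R_b-I)W_{b-1}$. Apply Lemma 1 conditionally on $W_{b-1}$, first with $H=\Pi_j$ and then with $H=U$. W.h.p., for all $b$,
$$\Omega^\circ(F_b)\le C\sqrt{\Lambda/m'}\,\big(\sqrt p\,\|W_{b-1}\|+\nu(W_{b-1})\big),$$
$$\|UF_b\|\le C\sqrt{\Lambda/m'}\,\big(\sqrt{\mu\kappa\rho}\,\|W_{b-1}\|+\nu(W_{b-1})\big).$$

Suppose $\|W_{b-1}\|\le2^{1-b}\sqrt\kappa$, which holds for $b=1$. By Lemma 2 and $m'\ge C_0\alpha\Lambda^2$,
$$\Omega^\circ(F_b)\le\tfrac14\,2^{-b},\qquad\|UF_b\|\le\tfrac14\,2^{-b}\sqrt\kappa .$$
Since $W_b=-\mathcal PF_b$, (11) gives $\|W_b\|\le2^{-b}\sqrt\kappa$, which continues the induction.

We have $\mathcal P^\perp Z=\sum_b\mathcal P^\perp F_b$, and the sum defining $\mathcal PZ$ telescopes. Therefore
$$\mathcal PZ=G-W_B,\qquad\Omega^\circ(\mathcal P^\perp Z)\le\tfrac14 .\tag{12}$$

*Step 3: the error inequality.* Let $\Delta=W-Y$ and $t=\Omega_\infty(\mathcal P^\perp\Delta)$. The subgradient inequality for the nuclear norm, applied in each eigenspace, gives
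$$\Omega_\infty(W)-\Omega_\infty(Y)\ge\langle G,\Delta\rangle+t .$$

By (10) and the triangle inequality over eigenspaces, $\|\mathcal P^\perp\Delta\|_S\le\sqrt{3/2}\,t$. Hence
$$\|\mathcal P\Delta\|_F\le\sqrt2\,\|\mathcal P\Delta\|_S\le\sqrt2\,\|\Delta\|_S+\sqrt3\,t .\tag{13}$$
Also $\sum_bR_b\preceq2BR$. By Cauchy–Schwarz and (10),
$$|\langle Z,\Delta\rangle|\le\Big(\tfrac32\sum_b\|W_{b-1}\|_F^2\Big)^{1/2}\Big(\sum_b\langle\Delta,R_b\Delta\rangle\Big)^{1/2}\le2\sqrt{rB}\,\|\Delta\|_S .$$

Substitute $G=Z-\mathcal P^\perp Z+W_B$, and use (12) and (13):
$$\Omega_\infty(W)-\Omega_\infty(Y)\ge\Big(1-\tfrac14-\tfrac{\sqrt3}8\Big)t-3\sqrt{rB}\,\|\Delta\|_S\ge\tfrac t2-3\sqrt{rB}\,\|\Delta\|_S .$$
By (13), $\|\Delta\|_F\le\sqrt2\|\Delta\|_S+3t$. Combining the two bounds proves (5).

*Step 4: consequences.* In (a), we have $\|\hat Y-Y\|_S=0$ and $\Omega_\infty(\hat Y)\le\Omega_\infty(Y)$, so (5) gives $\hat Y=Y$. Multiplying $DX^\top=Y$ by $\Pi_j$ gives the statement about the learned terms.

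In (b), put $z=\|\tilde Y-\hat Y\|_S$ and $\zeta=4/(\gamma g^2)\le1$. Optimality gives
$$\Omega_\gamma(\hat Y)\le\Omega_\infty(Y)+\frac{\eta^2-z^2}{2\lambda}.$$
By (2),
$$\Omega_\infty(\hat Y)-\Omega_\infty(Y)\le\zeta\,\Omega_\infty(Y)+\frac{\eta^2}\lambda-\frac{z^2}{2\lambda}.$$
Insert this and $\|\hat Y-Y\|_S\le z+\eta$ into (5). The claim follows from
$$C\sqrt{r\Lambda}\,(z+\eta)\le\frac{z^2+\eta^2}\lambda+C^2\lambda r\Lambda .$$

Finally, if $\kappa=1$, the $V_j$ are mutually orthogonal. Changing the signs then multiplies $Y$ on the right by an orthogonal matrix. Every norm in (5) is invariant under this operation, so the validity of (5) for all $W$ does not depend on the signs. ∎

**Proof of Theorem 2.** (a) The vector $d_j/\|d_j\|$ is uniform on the unit sphere of $E_j$. By concentration on the sphere, $\mu\le C\Lambda p/p_0$ w.h.p. The $V_j$ are independent rank-one projections whose sum has mean $(r/T)I$. By Chernoff's inequality, w.h.p.
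$$\kappa\le C(r/T+\Lambda)\le C\Lambda r/\rho .$$
Thus $\kappa(p+\mu\rho)\le C\Lambda^2(p/p_0)m_*$. Inserting independent signs does not change the law of $Y$, so Theorem 1 applies.

(b) First let $T\le r$. The matrices $\sum_jd_jx_j^\top$ with all terms nonzero form a real analytic manifold of dimension $r(p_0+T-1)$, and $Y$ has a density on it. For fixed sensors, the data are an analytic map from this manifold to $\mathbb R^{mT}$. Off a null set, the derivative of this map has locally constant rank. That rank is at most $mT<r(p_0+T-1)$, so by the constant rank theorem the fiber through $Y$ has positive dimension. There are only finitely many sensor placements.

If $T>r$, express the $x_j$ in a uniformly random orthonormal basis of their span. The resulting $r\times r$ coordinate matrix has a density, so the argument for $T=r$ applies. ∎

**Proof of Theorem 3.** In this proof $\Lambda=\log(nT/\varepsilon)$, and constants may depend on $c$ and $d$. The eigenspaces of $L$ correspond to the shells $j\le|\xi|<j+1$. There are at most $CN$ shells, and comparing volumes shows that each contains at most $CN^{d-1}$ indices. Since $\psi_\xi(\ell)^2\le2^d/n$, we get $p\le CN^{d-1}$.

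*Step 1: each shell has nearly low rank.* In shell $j$, write the cosine in (6) as
$$\operatorname{Re}\big(e^{\mathrm i\theta_\xi}\,e^{\mathrm i\omega(j)t}\,e^{\mathrm i(\omega(|\xi|)-\omega(j))t}\big).$$
Replace the last exponential by its Taylor polynomial of degree less than $s=\lceil C\Lambda\rceil$. Its exponent has modulus at most $c$, so this gives $Y=Y'+E$ with
$$\|E\|_F\le\frac{c^s}{s!}\sqrt T\,\|a\| .\tag{14}$$

Let $P_0,\dots,P_{s-1}$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|P_b|^2\le2b+1$. Let $H_j\in\mathbb C^{T\times2s}$ contain the values of the functions $e^{\pm\mathrm i\omega(j)t}P_b(t)$ at the times $t_i$, divided by $\sqrt T$. The row space of $\Pi_jY'$ lies in the column space of $H_j$.

From now on the parameters (3) refer to $Y'$. Each shell has rank at most $2s$, so $\rho\le CsN$.

*Step 2: coherence.* Adding $\pi$ to $\theta_\xi$ flips the sign of the $\xi$ term in both $Y$ and $Y'$. Condition on the times and on the phases modulo $\pi$. The range of $U_j$ then has an orthonormal basis of at most $2s$ vectors of the form $\sum_\xi\epsilon_\xi u_\xi\psi_\xi$. Here the $u$ are fixed unit vectors and the $\epsilon_\xi$ are independent signs. Hoeffding's inequality gives $\mu\le Cs\Lambda$ w.h.p.

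*Step 3: overlap.* We claim that w.h.p.
$$\kappa\le C\big(s^4+s^2\Lambda N/T\big).\tag{15}$$
If $T<Cs^2\Lambda$, this follows from the trivial bound $\kappa\le CN$. Assume therefore that $T\ge Cs^2\Lambda$.

The matrix $\mathbb EH_j^*H_j$ has two identity blocks on its diagonal. Its other entries are $\int_0^1e^{\pm2\mathrm i\omega(j)t}P_bP_{b'}\,dt$. We have $|P_bP_{b'}|\le2s$, and Markov's inequality for polynomials gives $|(P_bP_{b'})'|\le Cs^3$. Since $\omega(j)\ge j/c$, integration by parts bounds each such entry by $Cs^3/j$. Hence $\mathbb EH_j^*H_j\succeq I/2$ for all $j\ge j_0=Cs^4$.

Each time $t_i$ contributes to $H_j^*H_j$ a term of norm at most $2s^2/T$. By Chernoff's inequality, w.h.p. $H_j^*H_j\succeq I/4$ for all $j\ge j_0$. For these $j$ we have $V_j\preceq4H_jH_j^*$. Let $H$ be the concatenation of all the $H_j$. Using $V_j\preceq I$ for $j<j_0$, we obtain
$$\kappa\le j_0+4\|H\|^2 .$$

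The frequencies $\omega(j)$ are $1/c$-separated. Ingham's upper inequality [19] states that, for every $h\in L^2[0,1]$ and either sign,
$$\sum_j\Big|\int_0^1h(t)e^{\pm\mathrm i\omega(j)t}\,dt\Big|^2\le C\|h\|_{L^2}^2 .$$
Applying it to each $hP_b$ and summing over $b$ shows that the Gram matrix $\mathbb EH^*H$ has norm at most $Cs^2$. Each time contributes to $H^*H$ a term of norm at most $Cs^2N/T$. Chernoff's inequality now gives (15).

*Step 4: recovery.* Since $d\ge2$, the preceding bounds give
$$\kappa(p+\mu\rho)\Lambda^3\le C\Lambda^{10}\,(1+N/T)\,N^{d-1}=C\Lambda^{10}\big(n^{1-1/d}+n/T\big).$$
Multiplying each shell by a fresh random sign preserves these parameters and the law of $(Y,Y')$. Theorem 1 therefore gives (5) with $Y'$ in place of $Y$.

A minimizer satisfies
$$\Omega_\infty(\hat Y)\le\Omega_\infty(Y)\le\Omega_\infty(Y')+\sqrt n\,\|E\|_F,\qquad\|\hat Y-Y'\|_S=\|E\|_S\le\sqrt n\,\|E\|_F .$$
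Since $r\le n$, inequality (5) yields $\|\hat Y-Y\|_F\le Cn\sqrt\Lambda\,\|E\|_F$. By (14) and the choice of $s$, this is at most $\varepsilon\sqrt T\|a\|$. ∎

**Proof of Theorem 4.** Put $Q=I-\Phi\Phi^\top$, $G=\Phi\Psi^\top$ and $Y_0=Y-E$. Then $\langle G,Y_0\rangle=\tau$.

*Step 1: a bound for a single term.* Fix $d$ and $k$, and let $a=\Phi^\top d$ and $z=(L+k^2I)d$. The definition of $\delta$ gives $\|LQ-QL\|=\|QL\Phi\|\le\delta$, and also
$$\|(k^2I-K)a\|\le\|\Phi^\top z\|+\delta\|d\|,\qquad\|(L+k^2I)Qd\|\le\|Qz\|+\delta\|d\| .$$
Square these two inequalities and add them. Using $\|a\|^2+\|Qd\|^2=\|d\|^2$, we get
$$\|a\|^2+\tfrac\gamma2\|(k^2I-K)a\|^2+\tfrac12\|Qd\|_k^2\le(1+2\gamma\delta^2)\|d\|_k^2 .\tag{16}$$
By the definition of $\beta$, the first two terms sum to at least $\|\Psi a\|^2/\beta$. So for every unit vector $u$,
$$\beta^{-1}\langle G,du^\top\rangle^2+\tfrac12\|Qd\|_k^2\le(1+2\gamma\delta^2)\|d\|_k^2 .\tag{17}$$

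*Step 2: sampling.* Chernoff's inequality gives $\Phi^\top R\Phi\succeq I/2$ w.h.p. Apply Lemma 1 with $W=\Phi$ and $H=A(k_0)^{-1/2}$, for each $k_0$ such that $-k_0^2$ is an eigenvalue of $L$.

For general $k$, let $-k_0^2$ be the eigenvalue nearest to $-k^2$. Every eigenvalue is at most twice as far from $-k_0^2$ as from $-k^2$, so $\|d\|_{k_0}\le2\|d\|_k$. Hence, w.h.p., for all $d$ and $k$,
$$\|\Phi^\top(R-I)d\|\le C\varepsilon\kappa^{-1/2}\|d\|_k .\tag{18}$$

*Step 3: comparison with the true field.* Concatenate the given minimizer with an optimal factorization of $-E$. After normalizing, this gives
$$W:=\hat Y-E=\sum_ic_id_iu_i^\top,\qquad\|d_i\|_{k_i}=\|u_i\|=1,\qquad c_i\ge0 .$$
Since $Y$ is feasible and $\Omega_\gamma(Y_0)\le\tau\sqrt{1+\gamma\delta^2}$,
$$\sum_ic_i\le\Omega_\gamma(Y_0)+2\Omega_\gamma(E)\le(1+3\varepsilon^2)\tau .$$
Put $t=\sum_ic_i\|Qd_i\|_{k_i}$. By (17), the triangle inequality in $\mathbb R^2$, and $1\le\beta\le1+\varepsilon^2$,
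$$\langle G,W\rangle^2+\tfrac12t^2\le(1+C\varepsilon^2)\tau^2 .\tag{19}$$

The error $\Delta=\hat Y-Y=W-Y_0$ vanishes on the sensors, and $Q\Delta=QW$. Therefore
$$0=\Phi^\top R\Delta=(\Phi^\top R\Phi)\,\Phi^\top\Delta+\Phi^\top(R-I)QW .$$
Applying (18) to each $Qd_i$ gives $\|\Phi^\top\Delta\|_*\le C\varepsilon\kappa^{-1/2}t$. Since $\|\Psi\|=\sqrt\kappa$, it follows that $|\langle G,\Delta\rangle|\le C\varepsilon t$, and so
$$\langle G,W\rangle^2\ge\tau^2-C\varepsilon\tau t .$$
Together with (19), this gives $t^2\le C\varepsilon\tau t+C\varepsilon^2\tau^2$. Hence $t\le C\varepsilon\tau$, and
$$\|\Delta\|_*\le t+\|\Phi^\top\Delta\|_*\le C\varepsilon\tau .$$

Finally, the distance from $d_i$ to the span in (7) is at most
$$\|Qd_i\|+\frac1b\|(k_i^2I-K)\Phi^\top d_i\|\le\|Qd_i\|_{k_i}+\frac C{b\sqrt\gamma},$$
where we used (16). Multiplying by $c_i$ and summing over the terms of the minimizer proves (7). ∎
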